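\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Stability of the Symmetric Matching Algorithm:\\ A Short Proof under Substitutability and Persistence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bansal, Bhattacharya and Khare proved that their Symmetric Matching Algorithm finds a stable matching in any finite many-to-many market whose agents satisfy substitutability (SUB) and individually rational persistence (IRP). This note gives a proof that needs no lemmas and invokes each axiom once. The proof follows the set of all contracts that the algorithm ever accepts. SUB alone implies that this set is unblocked. IRP alone implies that it is individually rational and is the output of the algorithm.
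\end{abstract}

\section{Introduction}

When agents are described by their choices, existence of a stable matching is usually derived from path independence, as in \citet{CY}. \citet{BBKa}, henceforth BBK, obtain it under different assumptions. They combine substitutability (SUB) with individually rational persistence (IRP), which says that an agent who is willing to keep all her contracts, and who chooses one more, keeps the old ones too. Their Symmetric Matching Algorithm (SMA) goes through the contracts once and accepts each contract that both parties choose in the presence of what they hold. Their main theorem states that, under SUB and IRP, the outcome is stable for every processing order.

BBK reach this conclusion through five auxiliary statements. Chosen sets are individually rational; hence holdings grow; hence rejections are permanent; hence every unmatched contract is rejected at some terminal holding; and blocking sets reduce to single contracts. Both axioms enter the second statement, so the argument against blocking depends on both.

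This note proves the same theorem without that chain. The idea is to test for blocking at the set $A$ of \emph{all contracts ever accepted}. Every holding is a subset of $A$ by construction, whether or not holdings grow. Under SUB, a member of a set blocking $A$ would therefore have been accepted when its turn came, which is a contradiction. Separately, IRP makes each acceptance add one contract and leave the holding individually rational, so $A$ is individually rational and is the output. Each half of stability thus comes from one axiom.

\subsection{Literature Review}

Substitutability entered matching theory with \citet{KC} and \citet{Roth}, and \citet{HM} developed the model with contracts. \citet{AS} showed that SUB does not by itself give existence when choices are primitive, and added irrelevance of rejected contracts. \citet{BHI} weaken that second condition in many-to-one markets. The stability notion used here is due to \citet{CY}. IRP, the SMA and the theorem that the SMA is stable are due to BBK.

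\textbf{Relation to maximal matchings.} The closest work is BBK's revision of their paper \citep{BBKb}. It shows that, under SUB and IRP, the stable matchings are exactly the maximal individually rational ones, so that existence follows from finiteness. It retains the lemmas on reduction of blocking sets and on growing holdings. To obtain stability of the SMA through maximality, one needs three facts: the output is individually rational, it is maximal, and maximal matchings are unblocked. The proof below keeps the first and replaces the other two by a single use of SUB. The characterization then comes out as a corollary.

\textbf{Origins of the argument.} Using SUB to compare a past menu with a larger one is standard in the analysis of deferred acceptance, and BBK do so as well. Tracking an accumulated set recalls the cumulative offer process of \citet{HM}, although what accumulates here is acceptances. The use of IRP below is the step in BBK's Lemma~2, read as an equality; the corresponding reformulation of IRP is noted in \citet{BBKb}. What this note adds is the direct argument at $A$ and the resulting separation of the axioms.

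Section~\ref{sec:model} sets up the model. Section~\ref{sec:mm} contains the axioms, the algorithm and the result, and Section~\ref{sec:conc} concludes. The formal proofs are in the Appendix and use no outside results.

\section{Model}\label{sec:model}

Let $W$, $F$ and $X$ be finite sets of workers, firms and contracts. A contract has two \emph{endpoints}, one worker and one firm, and several contracts may have the same endpoints. For an agent $i\in W\cup F$ and a set $S\subseteq X$, write $S_i$ for the contracts in $S$ that have $i$ as an endpoint. Agent $i$ is described by a choice correspondence $C_i:2^{X_i}\to 2^{X_i}$, which selects a possibly empty subset $C_i(S)\subseteq S$ of each menu $S\subseteq X_i$.

\begin{definition}[Matching]
Any subset $\nu$ of $X$ is a \emph{matching}. It assigns the contracts $\nu_i$ to agent $i$.
\end{definition}

\section{The many-to-many matching problem}\label{sec:mm}

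\begin{definition}[CY-stability]
A set $S\subseteq X_i$ is \emph{individually rational (IR)} for $i$ when $C_i(S)=S$, and a matching $\nu$ is IR when each $\nu_i$ is IR for $i$. A non-empty set $Z$ of contracts outside $\nu$ \emph{blocks} $\nu$ when $Z_i\subseteq C_i(\nu_i\cup Z_i)$ for all $i$.\footnote{The inclusion is automatic for agents with $Z_i=\emptyset$.} An IR matching that no set blocks is \emph{CY-stable}.
\end{definition}

\begin{axiom}[Substitutability, SUB]
If $x\in S\subseteq T\subseteq X_i$ and $x\in C_i(T)$, then $x\in C_i(S)$.
\end{axiom}

\begin{axiom}[Individually Rational Persistence, IRP]
If $S$ is IR for $i$, $x\in X_i\setminus S$ and $x\in C_i(S\cup\{x\})$, then $S\subseteq C_i(S\cup\{x\})$.
\end{axiom}

Under SUB a chosen contract stays chosen when others are withdrawn. Under IRP a newcomer to an IR set is never chosen at the expense of a member.

\subsection{The Symmetric Matching Algorithm (SMA)}

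\textbf{Holdings}: List the contracts in any order $x_1,\dots,x_n$. Agent $i$ holds a set $H_i(t)$ after round $t$, starting from $H_i(0)=\emptyset$.

\textbf{Processing a contract}: In round $t=1,\dots,n$, the contract $x_t$ is \emph{accepted} if and only if
\begin{equation}\label{eq:accept}
x_t\in C_i\big(H_i(t-1)\cup\{x_t\}\big)\qquad\text{for both endpoints $i$ of $x_t$.}
\end{equation}
In that case each endpoint $i$ moves to $H_i(t)=C_i\big(H_i(t-1)\cup\{x_t\}\big)$. In all other cases, and for all other agents, $H_i(t)=H_i(t-1)$.

The \textbf{terminal matching} is $\nu^*=\bigcup_i H_i(n)$. Under IRP it assigns each agent exactly her final holding, as part (ii) of the theorem shows.

\subsection{The main result (many-to-many)}

Let $A(t)$ be the set of contracts accepted in rounds $1,\dots,t$, whether or not they are still held, and let $A=A(n)$.

\begin{theorem}\label{thm:main}
Run the SMA in any order.
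\begin{enumerate}[label=(\roman*)]
\item If every agent satisfies SUB, then no set blocks $A$.
\item If every agent satisfies IRP, then for all $i$ and $t$ the holding $H_i(t)$ equals $A_i(t)$ and is IR for $i$.
\end{enumerate}
Consequently, if every agent satisfies SUB and IRP, the terminal matching is CY-stable.
\end{theorem}

The last sentence is Theorem~1 of BBK. The proof is in Appendix~\ref{app:main}. For (i), the menu on which a blocking contract was tested lies inside the menu from which the block chooses it, so it passed the test. For (ii), an accepting agent chooses the new contract by \eqref{eq:accept} and the old ones by IRP. She therefore chooses her whole menu, which both identifies her new holding and shows that it is IR.

The next two examples show that each part holds in markets where BBK's intermediate statements are false, so the proof of that part cannot be using them implicitly. They also show that neither axiom can be deleted from the final conclusion. In both, one firm and one worker share the contracts $a,b,c$, have the same correspondence $C$, and process the contracts alphabetically.

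\begin{example}[SUB without IRP]
Let $C(S)$ be obtained from $S$ by deleting $b$ if $a\in S$ and deleting $a$ if $c\in S$. Enlarging a menu can only add deletions, so SUB holds. The SMA accepts $a$, rejects $b$ and accepts $c$, with successive holdings $\{a\},\{a\},\{c\}$. Holdings do not grow, and the rejected contract $b$ blocks $\nu^*=\{c\}$. The conclusions of BBK's Lemma~2, Observation~2 and Lemma~3 all fail. Yet $A=\{a,c\}$ is unblocked, since $b\notin C(\{a,b,c\})=\{c\}$.
\end{example}

\begin{example}[IRP without SUB]
Let $C(\{c\})=\{c\}$, $C(\{a,b,c\})=\{a,b\}$, and $C(S)=\emptyset$ otherwise. The IR sets are $\emptyset$ and $\{c\}$, and neither $a$ nor $b$ is chosen when added singly to $\{c\}$, so IRP holds. The chosen set $\{a,b\}$ is not IR, and it blocks $\{c\}$ although no single contract does. The conclusions of BBK's Observation~1(ii) and Lemma~1 both fail. Yet $\nu^*=A=\{c\}$ is IR.
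\end{example}

Theorem~\ref{thm:main} also yields the description of stable matchings found by \citet{BBKb}.

\begin{corollary}\label{cor:max}
If every agent satisfies SUB and IRP, the following are equivalent for a matching $\nu$:
\begin{enumerate}[label=(\alph*)]
\item $\nu$ is CY-stable;
\item $\nu$ is IR, and $\nu\cup\{x\}$ is not IR for any $x\in X\setminus\nu$;
\item $\nu$ is the terminal matching of the SMA for some order.
\end{enumerate}
\end{corollary}

\section{Conclusion}\label{sec:conc}

Stability of the SMA rests on two independent facts about the accepted contracts: under SUB they cannot be blocked, and under IRP they form an individually rational output. Since the first fact makes no use of IRP, the theorem carries over to any other assumption that, alongside SUB, makes the accepted contracts the output and keeps them individually rational.

\appendix

\section*{Appendix}

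\section{The many-to-many matching problem}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
\emph{(i) No blocking set.} A contract can enter a holding only by being accepted, so every holding of $i$ is a subset of $A_i$. Suppose $Z$ blocks $A$, and take any $x_t\in Z$. For each endpoint $i$ of $x_t$,
\[
x_t\in C_i(A_i\cup Z_i)\qquad\text{and}\qquad H_i(t-1)\cup\{x_t\}\subseteq A_i\cup Z_i .
\]
SUB gives \eqref{eq:accept}. Thus $x_t\in A$, contradicting $Z\cap A=\emptyset$.

\emph{(ii) Individual rationality.} Fix $i$ and use induction on $t$. At $t=0$ both sets are empty, hence IR. Round $t$ changes neither set unless $x_t$ is accepted and $i$ is one of its endpoints. In that case $A_i(t)=H_i(t-1)\cup\{x_t\}$, where $H_i(t-1)=A_i(t-1)$ is IR and does not contain $x_t$. The choice from this menu contains $x_t$ by \eqref{eq:accept}, and so contains $H_i(t-1)$ by IRP. Hence
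\[
H_i(t)=C_i\big(A_i(t)\big)=A_i(t),
\]
which gives both claims at $t$.

Under both axioms, $\nu^*=A$ is IR by (ii) and unblocked by (i).
\end{proof}

\subsection{Proof of Corollary \ref{cor:max}}

\begin{proof}
Theorem~\ref{thm:main} shows that (c) implies (a). If $x\notin\nu$ and $\nu\cup\{x\}$ is IR, then $\{x\}$ blocks $\nu$, so (a) implies (b).

Assume (b), and list the contracts of $\nu$ first. When one of them is processed, each endpoint $i$ faces a subset of $\nu_i=C_i(\nu_i)$, so SUB ensures acceptance. If any later contract were accepted, the first such contract $x$ would make $\nu\cup\{x\}$ IR by Theorem~\ref{thm:main}(ii), contrary to (b). Hence $\nu=A=\nu^*$, which is (c).
\end{proof}

\end{document}
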